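\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath, amssymb, amsthm, cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\HS}{\mathrm{HS}}

\title{\LARGE \bf An Elementary Proof of the Generalization Bound for Koopman Operator Learning in Weighted Function Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Koopman operator fitted to snapshot data is useful only if its error on the sample reflects its error on unseen states. For learning on a \emph{weighted} reproducing kernel Hilbert space, Tang bounded the difference between the two by combining an operator concentration inequality, Bernstein's inequality, and a union bound.
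In this work, that theorem is proved \emph{without quoting any concentration result other than Markov's inequality}. The loss is written as a single inner product, after which one convexity inequality controls all admissible operators at once.
The resulting bound implies the original one with its stated constants. It is also two-sided, needs no rank constraint, and contains no logarithm of the sample size. The scale of the weighting function and the use of the bound for Lyapunov and Zubov functions are then examined.
\end{abstract}

\section{\textsc{Introduction}}
The Koopman operator describes a nonlinear system by its linear action on functions of the state, so that identification becomes a regression problem for an operator \cite{brunton}. Kostic et al. \cite{kostic} gave this regression a statistical theory on a reproducing kernel Hilbert space (RKHS). For asymptotically stable systems, Tang \cite{tang} multiplied the kernel by a weight that decays along the orbits. The main theorem of that paper \cite[Theorem~1]{tang}, from which all of its probabilistic guarantees are derived, bounds the \emph{generalization loss} uniformly over operators of bounded rank and Hilbert-Schmidt norm.

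\par The difficulty in such a bound is its \emph{uniformity} over an infinite-dimensional class. In \cite{kostic, tang}, the loss is split into three covariance terms. Two of them are treated by trace duality and the operator concentration theorem of Maurer and Pontil \cite{maurer}, and the third by Bernstein's inequality. The three tail bounds are then inverted and combined.
Mirzaei et al. \cite{mirzaei} kept the three terms but used Bernstein inequalities in Hilbert space, derived from a theorem of McDiarmid. Philipp et al. \cite{philipp} estimated the covariances by quoting the vector Hoeffding inequality of Pinelis \cite{pinelis}.
Outside the Koopman setting, Tabaghi et al. \cite{tabaghi} obtained a rank-free bound of order $m^{-1/2}$ for $m$ samples from McDiarmid's inequality, symmetrization, and three Rademacher averages. Each of these routes rests on a concentration theorem proved elsewhere.

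\par In this work, the entire argument, including the concentration step, consists of two lemmas of a few lines each and one use of Markov's inequality. The first lemma expresses the loss as the inner product of a vector that depends only on the operator with a vector that depends only on the state. This is the familiar feature map of a quadratic kernel, scaled so that the two vectors obey the same norm bound. The second lemma controls the one random sum that remains. No spectral estimate, trace duality, symmetrization, or union bound is involved.

\par The inequality in the second lemma is known. The use of the hyperbolic cosine of a norm follows Pinelis \cite{pinelis}, and the product form used here appears in Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{juskevicius}, who work through the dimension reduction of Kallenberg and Sztencel \cite{kallenberg}. We obtain it directly, by applying Hoeffding's chord argument \cite{hoeffding} to the \emph{squared} norm. The contribution is thus the short and complete proof of \cite[Theorem~1]{tang}, and not a new rate or a new concentration inequality. The variance-dependent refinements in \cite{kostic, mirzaei}, which that theorem does not contain, are not pursued.

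\par \emph{Notations:} Hilbert spaces are real and separable. $\HS(\mathcal{H})$ is the Hilbert space of Hilbert-Schmidt operators on $\mathcal{H}$. Vector and operator norms are written as $\|\cdot\|$. For $p, q\in\mathcal{H}$, the operator $p\otimes q$ maps $h$ to $\langle q, h\rangle p$, so that
\begin{equation}\label{eq:tensor}
    \langle B, p\otimes q\rangle_{\HS} = \langle B^\ast p, q\rangle, \quad \|p\otimes q\|_{\HS} = \|p\|\|q\|.
\end{equation}
The mean of a bounded random vector $\xi$ is defined by $\langle h, \mathbb{E}\xi\rangle = \mathbb{E}\langle h, \xi\rangle$ for all $h$.

\section{\textsc{Preliminaries}}
The system is $x[t+1] = f(x[t])$, where $f:\Omega\rightarrow\Omega$ and $0\in\Omega\subset\mathbb{R}^n$. We work in the setting of \cite{tang}.
\begin{assumption}\label{assum:dynamics}
    The map $f$ is continuous and its domain $\Omega$ is compact.
\end{assumption}
\begin{assumption}\label{assum:weight}
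    The weight $w:\Omega\rightarrow[0,\infty)$ is measurable, vanishes at $0$, and obeys $w\circ f\leq\alpha w$ with $\alpha\in(0,1)$.
\end{assumption}
\begin{assumption}\label{assum:kernel}
    $k$ is a continuous universal kernel with $k(x,x)\leq 1$ on $\Omega$.
\end{assumption}

\subsection{Risk on the Weighted RKHS}
Let $\mathcal{H}_w$ be the RKHS of $k_w(x,y) = w(x)w(y)k(x,y)$, and put
$$\phi(x) = k_w(x,\cdot), \quad \psi(x) = k_w(f(x),\cdot).$$
Since $k$ is continuous, $\mathcal{H}_w$ is separable and both maps are measurable. Let $x_1,\dots,x_m$ be drawn independently from a distribution $\mathcal{P}$ on $\Omega$. The \emph{risk} and \emph{empirical risk} of $\hat{A}\in\HS(\mathcal{H}_w)$ are
\begin{align*}
    \rho_w(\hat{A}) &= \mathbb{E}_{x\sim\mathcal{P}} \|\hat{A}^\ast\phi(x)-\psi(x)\|^2, \\
    \hat{\rho}_w(\hat{A}) &= \frac{1}{m}\sum_{i=1}^m \|\hat{A}^\ast\phi(x_i)-\psi(x_i)\|^2.
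\end{align*}

\subsection{Scale of the Weighting Function}
Let $\kappa\in(0,\infty)$ be an upper bound on $k_w(x,x)$ over $\Omega$, so that $\|\phi(x)\|^2\leq\kappa$ and $\|\psi(x)\|^2\leq\kappa$. The constants in \cite[Theorem~1]{tang} are those for $\kappa=1$, a value that is admissible whenever $w\leq 1$. This normalization is implicit in \cite{tang}, where concentration inequalities with unit bounds are applied to the weighted kernel. A bounded weight can be rescaled to meet it without affecting Assumption~\ref{assum:weight}, and Example~\ref{ex:scale} shows that the statement is false if it is dropped. We treat every $\kappa$.

\section{\textsc{Generalization Bound in Weighted Function Spaces}}\label{sec:main}
\subsection{Linearization of the Loss and a Convexity Inequality}
We first separate the operator from the state.
\begin{lemma}\label{lemma:linear}
    Let $\gamma\geq 0$, and let $p,q\in\mathcal{H}$ and $B\in\HS(\mathcal{H})$ satisfy $\|p\|, \|q\|, \|B\|_{\HS}\leq 1$. In the Hilbert space $\mathbb{R}\oplus\HS(\mathcal{H})\oplus\HS(\mathcal{H})$, the vectors
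    \begin{align*}
        \theta(B) &= \big(1,\ -\sqrt{2\gamma}\,B,\ \gamma BB^\ast\big), \\
        z(p,q) &= \big(\|q\|^2,\ \sqrt{2\gamma}\,p\otimes q,\ \gamma\, p\otimes p\big)
    \end{align*}
    have norms at most $1+\gamma$, and
    $$\|\gamma B^\ast p-q\|^2 = \langle\theta(B), z(p,q)\rangle.$$
\end{lemma}
\begin{proof}
    By \eqref{eq:tensor}, the inner product is $\|q\|^2 - 2\gamma\langle B^\ast p,q\rangle + \gamma^2\|B^\ast p\|^2$. By \eqref{eq:tensor} and $\|BB^\ast\|_{\HS}\leq\|B\|_{\HS}^2$, both squared norms are at most $1+2\gamma+\gamma^2$.
\end{proof}

The next lemma takes the place of both concentration results quoted in \cite{tang}.
\begin{lemma}\label{lemma:cosh}
    Let $b>0$, and let $\xi_1,\dots,\xi_m$ be independent random vectors in a Hilbert space with $\mathbb{E}\xi_i=0$ and $\|\xi_i\|\leq b$. Then
    $$\mathbb{E}\cosh\|\xi_1+\dots+\xi_m\| \leq (\cosh b)^m \leq e^{mb^2/2}.$$
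\end{lemma}
\begin{proof}
    Fix a vector $s$ of norm $a$ and write $\langle s,\xi_i\rangle = ab\tau$, taking $\tau=0$ if $a=0$. Then $|\tau|\leq 1$, $\mathbb{E}\tau=0$, and
    \begin{align*}
        \|s+\xi_i\|^2 &\leq a^2+2ab\tau+b^2 \\
        &= \frac{1+\tau}{2}(a+b)^2+\frac{1-\tau}{2}(a-b)^2.
    \end{align*}
    The function $u\mapsto\cosh\sqrt{u}=\sum_{j\geq 0}u^j/(2j)!$ is increasing and convex on $[0,\infty)$. Applying it and taking expectations,
    \begin{align*}
        \mathbb{E}\cosh\|s+\xi_i\| &\leq \frac{\cosh(a+b)+\cosh(a-b)}{2} \\
        &= \cosh\|s\|\,\cosh b.
    \end{align*}
    By independence, this can be used conditionally with $s=\xi_1+\dots+\xi_{i-1}$ for $i=m,\dots,1$, which gives the first inequality. The second follows from $(2j)!\geq 2^j j!$.
\end{proof}

\subsection{Learning Error of Koopman Operators}
\begin{theorem}\label{th:main}
    Let $\gamma\geq 0$ and $\delta\in(0,1)$. Under Assumptions \ref{assum:dynamics}--\ref{assum:kernel}, with probability at least $1-\delta$, every $\hat{A}\in\HS(\mathcal{H}_w)$ with $\|\hat{A}\|_{\HS}\leq\gamma$ satisfies
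    \begin{equation}\label{eq:main}
        \big|\rho_w(\hat{A})-\hat{\rho}_w(\hat{A})\big| \leq \kappa(1+\gamma)^2\sqrt{\frac{8}{m}\log\frac{2}{\delta}}.
    \end{equation}
\end{theorem}
\begin{proof}
    Dividing $\phi$ and $\psi$ by $\sqrt{\kappa}$, we may take $\kappa=1$. Put $z_i=z(\phi(x_i),\psi(x_i))$ and
    $$b=\sqrt{\frac{2}{m}\log\frac{2}{\delta}}, \quad s=\sum_{i=1}^m \frac{b\,(\mathbb{E}z_i-z_i)}{2(1+\gamma)}.$$
    The summands are independent and centered, and their norms are at most $b$ by Lemma~\ref{lemma:linear}. Markov's inequality and Lemma~\ref{lemma:cosh} give
    $$\mathbb{P}\left[\|s\|>mb^2\right] \leq \frac{e^{mb^2/2}}{\cosh(mb^2)} \leq 2e^{-mb^2/2} = \delta.$$
    Suppose that $\|s\|\leq mb^2$, an event that does not involve $\hat{A}$. Any admissible $\hat{A}$ equals $\gamma B$ with $\|B\|_{\HS}\leq 1$, so Lemma~\ref{lemma:linear} and the Cauchy-Schwarz inequality yield
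    $$\big|\rho_w(\hat{A})-\hat{\rho}_w(\hat{A})\big| = \frac{2(1+\gamma)}{mb}\big|\langle\theta(B),s\rangle\big| \leq 2(1+\gamma)^2 b.$$
    This is \eqref{eq:main}.
\end{proof}

The original theorem follows by comparing terms, with no restriction on the sample size.
\begin{corollary}[Theorem 1 of \cite{tang}]\label{cor:original}
    In the setting of Theorem~\ref{th:main} with $\kappa=1$, with probability at least $1-\delta$, every $\hat{A}$ with $\|\hat{A}\|_{\HS}\leq\gamma$ and $\mathrm{rank}\,\hat{A}\leq r$ satisfies
    \begin{equation}\label{eq:original}
    \begin{aligned}
        &\rho_w(\hat{A}) \leq \hat{\rho}_w(\hat{A}) + \frac{1}{m}\log\frac{6}{\delta} + \sqrt{\frac{8}{m}\log\frac{6}{\delta}} \\
        &\ + \gamma(\gamma+2\sqrt{r})\bigg(\frac{6}{m}\log\frac{12m^2}{\delta} + \sqrt{\frac{9}{m}\log\frac{12m^2}{\delta}}\bigg).
    \end{aligned}
    \end{equation}
\end{corollary}
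\begin{proof}
    The square root in \eqref{eq:main} is smaller than both $\sqrt{(8/m)\log(6/\delta)}$ and $\sqrt{(9/m)\log(12m^2/\delta)}$, and $(1+\gamma)^2\leq 1+\gamma(\gamma+2\sqrt{r})$ for $r\geq 1$. If $r=0$, then $\hat{A}=0$ and we apply \eqref{eq:main} with $\gamma=0$.
\end{proof}

This completes the proof. The remainder of the paper concerns the scope of the result, beginning with the need for the factor $\kappa$.
\begin{example}\label{ex:scale}
    Take $\Omega=[0,1]$, $f(x)=x/2$, $k(x,y)=e^{-|x-y|}$, and $w(x)=cx$. Assumptions \ref{assum:dynamics}--\ref{assum:kernel} hold for every $c>0$. If $\mathcal{P}$ is uniform, then $\rho_w(0)=c^2/12$. With probability $2^{-m}$, the whole sample lies in $[0,1/2]$, and then $\hat{\rho}_w(0)\leq c^2/16$. The gap is at least $c^2/48$, whereas the remainder in \eqref{eq:original} is independent of $c$. Hence, without the normalization, Corollary~\ref{cor:original} fails for $\delta<2^{-m}$ and large $c$.
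\end{example}

\subsection{Extension to Zubov-Koopman Operators}
For a measurable cost $\eta\geq 0$, the Zubov-Koopman operator of Meng et al. \cite{meng} acts as $Zh=e^{-\eta}\cdot(h\circ f)$. Its risks are defined with the target $\psi(x)=e^{-\eta(x)}k_w(f(x),\cdot)$. The proof of Theorem~\ref{th:main} used only that $\phi$ and $\psi$ are measurable with squared norms at most $\kappa$. Therefore Theorem~\ref{th:main} and Corollary~\ref{cor:original} hold for an estimate $\hat{Z}$ as well, even if $w$ does not decay along the orbits.

\section{\textsc{Implications for Lyapunov and Zubov Functions}}
Given a bounded positive operator $Q$ on $\mathcal{H}_w$ and $\|\hat{A}\|<1$, the Lyapunov function in \cite{tang} and its estimate are
\begin{align*}
    v(x) &= \sum_{t\geq 0}\langle\phi(x[t]), Q\phi(x[t])\rangle, \quad x[0]=x, \\
    \hat{v}(x) &= \sum_{t\geq 0}\langle(\hat{A}^\ast)^t\phi(x), Q(\hat{A}^\ast)^t\phi(x)\rangle.
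\end{align*}
The approximate Zubov function $Z^th$ is estimated by $\hat{Z}^th$, where one may take $h=w/(w+\varsigma)$ with $\varsigma>0$.

\subsection{Role of the Sampling Distribution}
The generalization bound is transferred to these functions in \cite[Theorems 2 and 3]{tang}, which bound their mean errors under $\mathcal{P}$ by multiples of $\rho_w^{1/2}$. We do not reprove those two statements, because they fail for some $\mathcal{P}$: the risk does not see the errors made at later points of an orbit.
\begin{example}
    In Example~\ref{ex:scale}, let $c=1$ and let $\mathcal{P}$ be the point mass at $1$. The operator $\hat{A}=\phi(1)\otimes\phi(1/2)$ has norm $1/2$. With $\lambda=e^{-1/2}/2$,
    $$\hat{A}^\ast\phi(1)=\phi(1/2), \quad \hat{A}^\ast\phi(1/2)=\lambda\phi(1/2).$$
    Thus $\rho_w(\hat{A})=0$, while for $Q=I$,
    $$\hat{v}(1)=1+\frac{1}{4(1-\lambda^2)}<\frac{4}{3}=v(1).$$
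    Likewise, for $\eta(x)=x^2$, the operator $\hat{Z}=e^{-1}\hat{A}$ has zero risk. The function $h(x)=x/(x+\varsigma)$ lies in $\mathcal{H}_w$, as the RKHS of $k$ is the Sobolev space $H^1[0,1]$. Since $h(1/2)\leq 2h(1/4)$,
    $$\hat{Z}^2h(1)=e^{-2}\lambda h(1/2)<e^{-5/4}h(1/4)=Z^2h(1).$$
\end{example}

\subsection{Error Bounds under Sampling along the Orbits}
Bounds of the intended form hold if the risk accounts for the later states. Let $\mathcal{P}_j$ be the law of $x[j]$ when $x[0]\sim\mathcal{P}$.
\begin{proposition}
    (i) Suppose that Assumptions \ref{assum:dynamics}--\ref{assum:kernel} hold with $w\leq 1$, and fix $\bar{\alpha}\in[\alpha,1)$. If $\|\hat{A}\|\leq\bar{\alpha}$, then
    $$\mathbb{E}_{x\sim\mathcal{P}}|\hat{v}(x)-v(x)| \leq \frac{2\bar{\alpha}\|Q\|}{(1-\bar{\alpha})(1-\bar{\alpha}^2)}\,\rho_w(\hat{A})^{1/2},$$
    where the risk is taken under $(1-\bar{\alpha})\sum_{j\geq 0}\bar{\alpha}^j\mathcal{P}_j$.

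    (ii) Suppose that Assumptions \ref{assum:dynamics} and \ref{assum:kernel} hold and $w$ is measurable. If $\|\hat{Z}\|\leq 1$, $h\in\mathcal{H}_w$, and $t\geq 1$, then
    $$\mathbb{E}_{x\sim\mathcal{P}}|\hat{Z}^th(x)-Z^th(x)| \leq t\,\|h\|_{\mathcal{H}_w}\,\rho_w(\hat{Z})^{1/2},$$
    where the risk is taken under $t^{-1}\sum_{j<t}\mathcal{P}_j$.
\end{proposition}
\begin{proof}
    (i) Let $d(x)=\|\hat{A}^\ast\phi(x)-\phi(f(x))\|$. By telescoping,
    $$\|(\hat{A}^\ast)^t\phi(x)-\phi(x[t])\| \leq \sum_{j<t}\bar{\alpha}^{t-1-j}d(x[j]).$$
    Both vectors on the left have norms at most $\bar{\alpha}^t$. Hence
    \begin{align*}
        |\hat{v}(x)-v(x)| &\leq 2\|Q\|\sum_{j\geq 0}\sum_{t>j}\bar{\alpha}^{2t-1-j}d(x[j]) \\
        &= \frac{2\bar{\alpha}\|Q\|}{1-\bar{\alpha}^2}\sum_{j\geq 0}\bar{\alpha}^j d(x[j]).
    \end{align*}
    (ii) Let $d(x)=\|\hat{Z}^\ast\phi(x)-e^{-\eta(x)}\phi(f(x))\|$. In
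    $$\hat{Z}^th-Z^th=\sum_{j<t}Z^j(\hat{Z}-Z)\hat{Z}^{t-1-j}h,$$
    the $j$th term has absolute value at most $\|h\|_{\mathcal{H}_w}d(x[j])$ at $x$, by the reproducing property and $\eta\geq 0$.

    In both cases, take expectations and apply the Cauchy-Schwarz inequality under the stated mixture.
\end{proof}
Theorem~\ref{th:main} holds for any sampling distribution, so it controls either risk when the data are drawn independently from the corresponding mixture.

\section{\textsc{Conclusions}}
In this paper, the generalization bound for Koopman operators on a weighted RKHS is derived from the expansion of a square, the convexity of $\cosh\sqrt{u}$, and Markov's inequality. Uniformity over the operators costs a single Cauchy-Schwarz inequality, since the sample enters the generalization loss through one vector in a Hilbert space. The same proof covers Zubov-Koopman operators.

\par Stability plays no part in this one-step bound. It matters when the errors are accumulated into a Lyapunov function, and at that stage the sampling distribution must also account for the later states of the orbits.

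\end{document}
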